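# Beating univariate deconvolution: minimax rates for errors-in-variables additive models with curved supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate of univariate deconvolution is usually taken as the benchmark for additive regression with contaminated covariates. We show that it can be beaten when the covariates have a curved support and are measured with unequal accuracy. Let the support be a strongly convex body, at whose boundary the design density vanishes to a given order $\kappa\ge0$. The body and the density are unknown but sufficiently smooth. Let the measurement errors be independent, with known ordinary smooth laws of orders $\beta_1,\dots,\beta_d$, where $\beta_2,\dots,\beta_d$ differ from $1/2$ and $\beta_d$ is the smallest of them. Under positivity and tail conditions on the error densities, the minimax $L_2$ rate for an $s$-smooth first component, on interior intervals that avoid at most one point, is $n^{-s/(2s+2\tau+1)}$ with
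$$\tau=\min\Big\{\beta_1,\ 1+\kappa+\beta_d+\sum_{1<l<d}\min(\beta_l,1/2)\Big\}.$$
Next let $\kappa=0$ and let only the first covariate be contaminated, by a normal error. If the log density is a polynomial of bounded degree in that covariate, as for truncated normal designs, the minimax rate is $n^{-s/(2s+3)}$. Without this restriction, for $s>1$ and Lipschitz remaining components, a polynomial rate is attainable exactly on the intervals swept by the shadow boundary of the support. On those intervals the error may have any unknown law with mean zero and bounded fourth moment.

*Key words and phrases.* Additive regression, errors-in-variables, deconvolution, minimax rate, convex body, super smooth errors.

## 1. Introduction

Consider the additive model
$$Y=f_1(X_1)+\cdots+f_d(X_d)+\varepsilon,\qquad d\ge2,\tag{1.1}$$
in which the covariates are seen only through $Z_j=X_j+U_j$. Without measurement errors, each component can be estimated as accurately as if the others were known [16, 13, 9]. With a single covariate, whose error has a characteristic function decaying like $|t|^{-\beta}$, the optimal rate for an $s$-smooth regression function is
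$$n^{-s/(2s+2\beta+1)},\tag{1.2}$$
and for normal errors it is logarithmic [5].

Han and Park [8] joined these two theories, with (1.2) as their target. For $s=2$ and covariates supported on a cube, their smooth backfitting bounds are, up to logarithms, (1.2) when $\beta\le1/2$ and $n^{-1/(2+2\beta)}$ when $\beta>1/2$. When the errors have different orders, their bound for the regression function is governed by the worst one. They leave super smooth errors and unknown error laws open. Later work treats partially linear additive models [11] and series estimators [4].

We show that (1.2) is not the limit of what is possible, and that the shape of the support matters. To see why, let $d=2$, let $X_2=W$ be observed exactly, and let $X_1$ range over $[a(w),b(w)]$ when $W=w$. With $p$ denoting the design density, the integrals
$$\int_{a(w)}^{b(w)}x^r\{f_1(x)+f_2(w)\}\,p(x,w)\,dx$$
can be estimated from a few moments of $U_1$, with no Fourier inversion. Their derivatives in $w$ contain $f_1(b(w))b'(w)$. The moving endpoint thus scans $f_1$ at the price of one differentiation, however smooth the error is. Additivity ensures that every slice carries the same function $f_1$, up to a constant. On a cube $b'=0$, and the effect disappears.

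For sufficiently smooth designs on unknown strongly convex supports, we obtain three results.

* Theorem 3.1 gives the minimax rate on interior intervals, in every dimension, when all covariates may have ordinary smooth errors of known laws. However large $\beta_1$ is, the degree of ill-posedness for $f_1$ is at most $d/2+\kappa$ plus the order of the best measured other covariate. Each remaining covariate contributes $\min(\beta_l,1/2)$ to the exact bound. The value $1/2$, which appears in the upper bounds of [8], is here a threshold of the minimax rate itself.
* Theorem 3.2 treats one covariate with a normal error, the others being exact. If the density jumps at the boundary and its logarithm is a polynomial in the contaminated covariate, the minimax rate is $n^{-s/(2s+3)}$.
* Theorem 3.3 removes the polynomial restriction and, for $s>1$, locates exactly where a logarithmic barrier remains. Where it does not, a polynomial rate is attained without knowing the error law.

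The idea that additivity lets other covariates act as instruments is due to Ben-Moshe, D'Haultfœuille and Lewbel [1], who used it for identification. Gassiat, Le Corff and Lehéricy [6] showed that dependence between coordinates can identify an unknown noise law. Our estimator is a form of marginal integration [12] combined with unbiased scoring [14]. The new ingredient is a kernel that produces its oscillation in $x_1$ from the boundary of the support. Our lower bounds use the reduction familiar from instrumental regression [7, 3] and moment matching [2]. The use of a thin set of observations in Theorem 3.3 is akin to irregular identification [10]. We do not know of earlier work on how the shape of the support determines rates in (1.1).

## 2. Methodology

We observe $n$ independent copies $(\mathbf Z^i,Y^i)$ of $(\mathbf Z,Y)$. The errors $U_1,\dots,U_d$ are independent of each other and of $\mathbf X$. We estimate $f_1$ on a compact interval $J\subset(-1,1)$ of positive length.

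Fix $\kappa\ge0$, $L\ge1$ and an integer $\alpha\ge3$. Let $\mathbb B_r$ be the closed ball of radius $r$ about the origin, and read $t_+^0$ as $\mathbb I(t>0)$. We denote by $\mathcal P$ the class of design densities, each taken with its pair $(\rho,\pi)$, that satisfy the following conditions.

**(K1)** $p=\pi\rho_+^\kappa$, where $\pi$ and $\rho$ are defined on $\mathbb B_2$ and have weak derivatives of orders $0,\dots,\alpha$ bounded by $L$. Moreover $\pi\ge1/L$, $\nabla^2\rho\le-L^{-1}I$ and $\Omega=\{\rho>0\}\subset\mathbb B_1$.

**(K2)** For each $t\in J$ there is $\mathbf x^*\in\partial\Omega$ with $x_1^*=t$ at which $|\partial_1\rho|\ge1/L$, $|\partial_d\rho|\ge1/L$ and $\partial_l\rho=0$ for $1<l<d$.

Condition (K2) is mild. At the two points that maximize and minimize $x_d$ on the section $\bar\Omega\cap\{x_1=t\}$, we have $\partial_d\rho\ne0$ and $\partial_l\rho=0$ for $1<l<d$. Also $\partial_1\rho\neq0$ there, unless the point is extreme for $x_d$ on all of $\bar\Omega$. Hence (K2) holds, for large $L$, on every compact interval in the open range of $X_1$ that avoids one possible exceptional point. That point exists only if the maximizer and the minimizer of $x_d$ have the same first coordinate.

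For ordinary smooth errors we assume the following.

**(D1)** The characteristic functions $\phi_{U_l}$ are known, and $|\phi_{U_l}(t)|\asymp(1+|t|)^{-\beta_l}$ with $\beta_l\ge0$. Here $\beta_l=0$ means $U_l\equiv0$. The labels are such that $\beta_d=\min_{l\ge2}\beta_l$.

Put
$$\gamma=1+\kappa+\beta_d+\sum_{l=2}^{d-1}\min(\beta_l,1/2),\qquad\tau=\min(\beta_1,\gamma).\tag{2.1}$$

Constants $c,C>0$ do not depend on $n$ and, in upper bounds, are uniform over the model. A function built from the design is called *smooth* if as many of its derivatives as the argument needs are bounded uniformly over $\mathcal P$. Each argument needs a finite number, determined by $d,s,\kappa$ and the $\beta_l$, or by the degree $m$ in Section 2.3. "For large $\alpha$" means that these derivatives are available. By (K1), $\Omega$ contains a ball of radius $c$, and $\rho(\mathbf x)\asymp\operatorname{dist}(\mathbf x,\partial\Omega)$ on $\Omega$.

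### 2.1. Kernels with prescribed marginals

Write $\phi_\Psi(\mathbf t)=\int e^{i\mathbf t\cdot\mathbf x}\Psi(\mathbf x)\,d\mathbf x$, let $H^r$ be the usual Sobolev space, and set
$$\|\Psi\|_{\pm\beta}^2=\int|\phi_\Psi(\mathbf t)|^2\prod_l(1+|t_l|)^{\pm2\beta_l}\,d\mathbf t .$$
Multiplication by a smooth, compactly supported function is bounded in these norms. If $\|\Psi\|_\beta<\infty$, let $\Psi^\star$ have Fourier transform $\phi_\Psi(\mathbf t)/\phi_{\mathbf U}(-\mathbf t)$. The density of $\mathbf Z$ is bounded by $\|p\|_\infty$, so
$$\mathbb E\{\Psi^\star(\mathbf Z)\mid\mathbf X\}=\Psi(\mathbf X),\qquad\mathbb E\Psi^\star(\mathbf Z)^2\le C\|\Psi\|_\beta^2.\tag{2.2}$$
We therefore seek a function $\Psi$ of small norm that extracts $f_1$ and annihilates the other components.

**Theorem 2.1.** *For large $\alpha$ there is an open interval $J^+\supset J$ with the following property. For each $p\in\mathcal P$ there is a linear map $\mathcal R_p$, from functions $\varphi\in C_c^\infty(J^+)$ with $\int\varphi=0$ to functions supported in $\mathbb B_2$, such that*
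$$\int(\mathcal R_p\varphi)\,f\,p=\int\varphi f_1\tag{2.3}$$
*for every additive $f=f_1+\dots+f_d$ with bounded components. Moreover, for $0<\eta<1$,*
$$\|\mathcal R_p\varphi\|_\beta\le C\|\varphi\|_{H^\tau},\qquad\int|\mathcal R_p\varphi|\,|\rho|^{\eta-1}\le C_\eta\|\varphi\|_{H^\tau}.\tag{2.4}$$

**Proof.** Let $M_l\Psi$ be the $l$th marginal of $\Psi p$. We need $M_1\Psi=\varphi$ and $M_l\Psi=0$ for $l\ge2$. The class $\mathcal P$ is compact in the $C^{\alpha-1}$ topology of $(\rho,\pi)$, and the charts and cutoffs chosen below for one design serve for all nearby designs. So it suffices to treat a fixed design.

Let $\Phi$ be the compactly supported primitive of $\varphi$, and let $(\chi_i)$ be a finite partition of unity. Then $\varphi=\sum_i(\chi_i\Phi)'$. Each term has integral zero and, for $r\ge0$, has $H^r$ norm at most $C\|\varphi\|_{H^r}$. We may thus assume that $\varphi$ is supported in a short interval about a point $t_0$.

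*Step 1: interior kernels.* Let $e$ have integral zero and be supported in a short interval $I$ inside the open range of $X_l$. Choose a bump function $\omega$ of the other coordinates, with integral one, such that $I\times\operatorname{supp}\omega$ is compactly contained in $\Omega$. Put
$$\mathcal R^0_le(\mathbf x)=e(x_l)\,\omega(\mathbf x_{-l})/p(\mathbf x).$$
Its $l$th marginal is $e$, its other marginals vanish, and $\|\mathcal R_l^0e\|_\beta\le C\|e\|_{H^{\beta_l}}$. Also $\rho\ge c$ on its support. By the splitting above, this extends to any $e$ with integral zero supported in a fixed compact subset of the open range. Taking $l=1$ proves the theorem when $\tau=\beta_1$. From now on $\tau=\gamma$.

*Step 2: the design near the boundary.* Take the point $\mathbf x^*$ of (K2) for $t_0\in J$. Reflecting $x_1$ if necessary, assume $\partial_1\rho(\mathbf x^*)<0$. Write $\mathbf x=(x_1,\mathbf v,\mathbf u)$, where $\mathbf v$ collects the $k$ coordinates with $1<l<d$ and $\beta_l\ge1/2$, and $\mathbf u$ collects the rest, including $x_d$. Let $\beta_u$ be the sum of the orders belonging to $\mathbf u$, and put $\sigma=1+\kappa+k/2$. Then $\gamma=\sigma+\beta_u$.

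The normal at $\mathbf x^*$ is not parallel to an axis. So there is a box $\mathcal N$ about $\mathbf x^*$ on which $\partial_1\rho\le-c$ and whose sides are compactly contained in the open ranges of the coordinates.

Near $(t_0,\mathbf u^*)$ the function $\bar\rho=\max_{\mathbf v}\rho$ is smooth, and $\bar\rho(t_0,\mathbf u^*)=0$. Its zero set is a graph $x_1=b(\mathbf u)$ with $\partial_db\ne0$. Shrink $\mathcal N$ in $(x_1,\mathbf u)$ so that the $\mathbf v$-sections of $\Omega$ lie well inside it. The Morse lemma with parameters replaces $\mathbf v$ by coordinates $\mathbf y$ in which $\rho=\bar\rho-|\mathbf y|^2$. Hence
$$\int p\,d\mathbf v=\bar\rho_+^{\,\kappa+k/2}\int(1-|\mathbf y|^2)_+^\kappa\,G(x_1,\bar\rho_+^{1/2}\mathbf y,\mathbf u)\,d\mathbf y$$
with $G$ smooth and positive. The last integral is even in $\bar\rho^{1/2}$, so it extends to a smooth function of $\bar\rho$ [18]. Therefore
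$$\bar p(x_1,\mathbf u):=\int p\,d\mathbf v=(b(\mathbf u)-x_1)_+^{\sigma-1}A_0(x_1,\mathbf u),\tag{2.5}$$
with $A_0$ smooth and positive. For $k=0$ this is immediate.

*Step 3: the boundary kernel.* Take a small $\delta>0$, and let $\varphi$ be supported within $\delta/2$ of $t_0$. Choose the following smooth functions.

* $\chi$ equals one within $\delta$ of $t_0$ and is supported within $2\delta$ of $t_0$.
* $\omega$ has integral one and is supported in $(t_0-4\delta,t_0-3\delta)$.
* $\chi_0(\mathbf v)$ is a cutoff equal to one on the $\mathbf v$-sections of Step 2.
* $\zeta(\mathbf u)$ is supported in $\{|b-t_0|<5\delta/2\}$ near $\mathbf u^*$, and $\int F(b(\mathbf u))\zeta(\mathbf u)\,d\mathbf u=\int F$ whenever $\operatorname{supp}F\subset\operatorname{supp}\chi$. It exists because $b$ can replace $x_d$ as a coordinate.

Let $\mathcal I\theta(x)=\int\theta(t)(t-x)_+^{\sigma-1}dt$. On distributions supported in a left half-line, $\mathcal I$ has an inverse $\mathcal D$, a multiple of the Weyl fractional derivative. The Fourier multiplier of $\mathcal D$ has modulus $c|t|^\sigma$, and its convolution kernel is supported in $(-\infty,0]$ and is smooth away from $0$. Put $\theta=\chi\mathcal D\varphi$ and $\mu(t)=\int\chi(x)(t-x)_+^{\sigma-1}dx$, and define
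$$\Psi_1=\theta(b(\mathbf u))A(\mathbf x),\qquad A=\zeta(\mathbf u)\chi_0(\mathbf v)\Big\{\frac{\chi(x_1)}{A_0(x_1,\mathbf u)}-\frac{\mu(b(\mathbf u))\,\omega(x_1)}{\bar p(x_1,\mathbf u)}\Big\}.$$
The function $A$ is smooth and compactly supported in $\mathcal N$, and it does not depend on $\varphi$. Thus $\Psi_1$ oscillates only in $\mathbf u$.

The weight that $\|\cdot\|_\beta$ places on the $\mathbf u$-frequencies is at most the isotropic weight of order $\beta_u$. Isotropic Sobolev norms are stable under smooth changes of coordinates. Hence
$$\|\Psi_1\|_\beta\le C\|\theta\|_{H^{\beta_u}}\le C\|\varphi\|_{H^\gamma}.$$
Integrating first in $x_1$, where $\partial_1\rho\le-c$, also gives $\int|\Psi_1||\rho|^{\eta-1}\le C_\eta\|\theta\|_1\le C_\eta\|\varphi\|_{H^\gamma}$.

*Step 4: the marginals.* By (2.5), $\int Ap\,dx_1d\mathbf v=0$ for every $\mathbf u$. So $M_l\Psi_1=0$ for each coordinate of $\mathbf u$, and $\int\Psi_1p=0$. Next, $M_1\Psi_1=\chi\,\mathcal I\theta-\omega\int\theta\mu=\varphi+e_1$, where
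$$e_1=-\chi\,\mathcal I\{(1-\chi)\mathcal D\varphi\}-\omega\int\varphi\,\mathcal D^*(\chi\mu).$$
The supports of $1-\chi$ and $\varphi$ are separated, so $\|e_1\|_{H^{\beta_1}}\le C\|\varphi\|_2$.

The substitution $x_1\mapsto\rho$ shows that $\int Ap\,dx_1$ is smooth in $(\mathbf v,\mathbf u)$. For a coordinate $x_l$ of $\mathbf v$ it follows that
$$e_l(x_l):=M_l\Psi_1(x_l)=\int\theta(t)B_l(x_l,t)\,dt=\int\varphi\,\mathcal D^*\{\chi B_l(x_l,\cdot)\}$$
with $B_l$ smooth. Thus $\|e_l\|_{H^{\beta_l}}\le C\|\varphi\|_2$ as well.

Each of these remainders, including $e_1$, has integral zero and is supported in a fixed compact subset of the open range of its coordinate. Therefore $\mathcal R_p\varphi=\Psi_1-\sum_l\mathcal R_l^0e_l$ has the required properties. □

### 2.2. Estimation with an unknown design

Split the sample into two halves. Fix an integer $B>\sum_l\beta_l+d/2$. Let $\tilde p$ have Fourier transform $\hat\phi_{\mathbf Z}/\phi_{\mathbf U}$, where $\hat\phi_{\mathbf Z}$ is the empirical characteristic function of the first half. Let $\hat p$ minimize $\|\tilde p-p'\|_{H^{-B}}$, to within $n^{-1}$, over $p'$ in a countable dense subset of $\mathcal P$. By (D1) and the triangle inequality,
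$$\mathbb E\|\hat p-p\|_{H^{-B}}^2\le C/n.\tag{2.6}$$

Let $K\in C_c^\infty$ be symmetric, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. With $K_h=K(\cdot/h)/h$, put
$$\varphi_t=K_h(\cdot-t)-|J|^{-1}\int_JK_h(\cdot-t')\,dt'.$$
The estimator is an average over the $n_2$ observations of the second half:
$$\hat f_1(t)=n_2^{-1}\sum_iY^i\,(\mathcal R_{\hat p}\varphi_t)^\star(\mathbf Z^i),\qquad t\in J.\tag{2.7}$$
If $h$ is too large for the $\varphi_t$ to be supported in $J^+$, we set $\hat f_1=0$.

### 2.3. Polynomial kernels for super smooth errors

Under a normal error, the compactly supported functions above have no square integrable unbiased scores, whereas polynomials do. Let $\kappa=0$ and $\mathbf w=(x_2,\dots,x_d)$, and write $[a(\mathbf w),b(\mathbf w)]$ for the slice of $\bar\Omega$ over $\mathbf w$. Let $\mathcal P_m\subset\mathcal P$ consist of the designs for which $\log\pi$ is a polynomial in $x_1$ of degree at most $m$. Its coefficients are unknown functions of $\mathbf w$. Uniform designs have $m=0$, and truncated normal designs have $m=2$.

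**Proposition 2.2.** *For large $\alpha$ and $p\in\mathcal P_m$, there is a linear map satisfying (2.3) of the form*
$$\mathcal R_p\varphi=\sum_{r\le m+2}c_r(\mathbf w)x_1^r,\qquad\|c_r\|_2\le C\|\varphi\|_{H^1}.$$
*The $c_r$ vanish unless $b(\mathbf w)-a(\mathbf w)\ge c$.*

**Proof.** Localize as in Theorem 2.1, so that $x_1^*=b(\mathbf w^*)$. Near $\mathbf w^*$ the functions $a<b$ are smooth and $\partial_db\ne0$. Let $\Lambda(\cdot,\mathbf w)$ be the quadratic polynomial with
$$(\pi\Lambda)(a,\mathbf w)=0,\qquad(\pi\Lambda)(b,\mathbf w)=\varphi(b),\qquad\int_a^b\pi\Lambda\,dx_1=\Phi(b).$$
It exists and is unique, since a nonzero quadratic vanishing at $a$ and $b$ has one sign between them. Put
$$\Psi_0=\pi^{-1}\partial_d(\pi\Lambda)=\partial_d\Lambda+\Lambda\,\partial_d\log\pi,$$
a polynomial in $x_1$ of degree at most $m+2$. For continuous $g$, the Leibniz rule gives
$$\partial_d\int_a^bg(x_1)\pi\Lambda\,dx_1=\int_a^bg(x_1)\Psi_0\pi\,dx_1+g(b)\varphi(b)\,\partial_db .$$
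Taking $g=1$ shows that $\Psi_0\pi$ has integral zero on every slice. Integrating in $x_d$ gives
$$\iint g\Psi_0p\,dx_1dx_d=-\operatorname{sgn}(\partial_db)\int g\varphi.$$
Multiply $\Psi_0$ by $-\operatorname{sgn}(\partial_db)$ and by a narrow bump function of $(x_2,\dots,x_{d-1})$ with integral one, and extend it by zero in $\mathbf w$. The result satisfies (2.3). Its coefficients are smooth combinations of $\Phi(b)$, $\varphi(b)$ and $\varphi'(b)$, which gives the bound. □

Suppose now that only $X_1$ is contaminated. Let $H_r$ be the polynomial with $\mathbb EH_r(x+U_1)=x^r$, which is determined by the first $r$ moments of $U_1$. We use (2.7) with $(\sum c_rx_1^r)^\star=\sum c_rH_r$. The design is estimated through the moments
$$m_r(\mathbf w)=\int x_1^rp\,dx_1,\qquad0\le r\le m+2.$$
Namely, $\hat p\in\mathcal P_m$ is chosen as before, with the sum of the $H^{-d}(\mathbb R^{d-1})$ distances between its moments and the first-half averages of $H_r(Z_1^i)\delta_{\mathbf W^i}$ as the criterion.

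## 3. Theoretical properties

Let $s>0$. The regression satisfies the following condition.

**(K3)** $\mathbb E(\varepsilon\mid\mathbf X,\mathbf U)=0$ and $\mathbb E(\varepsilon^2\mid\mathbf X,\mathbf U)\le L$. The Hölder norm of $f_1$ of order $s$ on $[-1,1]$ is at most $L$, and $\int_Jf_1=0$. The other components are bounded by $L$.

The constraint on $\int_Jf_1$ only fixes the additive constant. For a class $\mathcal Q$ of designs, assumed nonempty, define
$$R_n(\mathcal Q)=\inf_{\hat f_1}\ \sup_{p\in\mathcal Q,\ \text{(K3)}}\Big\{\mathbb E\int_J(\hat f_1-f_1)^2\Big\}^{1/2}.$$

### 3.1. Ordinary smooth errors

The lower bound uses one more condition. It holds for the Laplace and double gamma difference errors considered in [8].

**(D2)** If $\beta_l>0$, then $U_l$ has a density $q_l$ that is bounded away from zero on compact sets and satisfies $|q_l^{(r)}(z)|\le C_rq_l(z)$ for $|z|\ge1$ and all $r\ge1$.

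**Theorem 3.1.** *Assume (D1), let $\alpha$ be large, and let $\tau$ be given by (2.1).*

*(i) The estimator (2.7) with $h=n^{-1/(2s+2\tau+1)}$ satisfies*
$$\mathbb E\int_J(\hat f_1-f_1)^2\le Cn^{-2s/(2s+2\tau+1)}$$
*uniformly under (K1)–(K3).*

*(ii) If also (D2) holds and $\beta_l\ne1/2$ for $l\ge2$, then $R_n(\{p\})\ge cn^{-s/(2s+2\tau+1)}$ for every $p\in\mathcal P$. In particular,*
$$R_n(\mathcal P)\asymp n^{-s/(2s+2\tau+1)}.$$

The rate is faster than (1.2) exactly when $\beta_1>\gamma$. When all the orders are equal, it is (1.2), however large their common value. The lower bound holds with the design known and $f_2=\dots=f_d=0$. So nothing is lost in rate by not knowing the support, the density or the other components.

### 3.2. Super smooth and unknown errors

In this subsection $\kappa=0$ and $U_2=\dots=U_d=0$.

**Theorem 3.2.** *Let $\alpha$ be large. Suppose that $\mathbb E|U_1|^{2m+4}<\infty$ and that the first $m+2$ moments of $U_1$ are known. Then the estimator of Section 2.3 with $h=n^{-1/(2s+3)}$ satisfies*
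$$\mathbb E\int_J(\hat f_1-f_1)^2\le Cn^{-2s/(2s+3)}$$
*uniformly over $p\in\mathcal P_m$ and (K3). If $U_1$ is normal with positive variance, then $R_n(\mathcal P_m)\asymp n^{-s/(2s+3)}$.*

When $\pi$ is restricted only by (K1), the answer depends on the set
$$S(\Omega)=\{x_1:\ \mathbf x\in\partial\Omega,\ \partial_1\rho(\mathbf x)=0\}.$$
This is the range of $x_1$ on the shadow boundary of $\Omega$ under light parallel to the first axis. It is an interval when $d\ge3$, and it has at most two points when $d=2$.

**Theorem 3.3.** *(i) Let $s>1$. There is an estimator, using neither the design nor the law of $U_1$, such that*
$$\Big\{\mathbb E\int_J(\hat f_1-f_1)^2\Big\}^{1/2}\le Cn^{-(\min(s,2)-1)/(6d+8)}$$
*whenever (K1) and (K3) hold, $J\subset S(\Omega)$, the components $f_2,\dots,f_d$ are $L$-Lipschitz, $\mathbb EU_1=0$ and $\mathbb EU_1^4\le L$.*

*(ii) Let $U_1$ be centered normal with known positive variance. Take $p\in\mathcal P$ with $\rho,\pi\in C^\infty$ and with the bounds on $\pi$ in (K1) strict. Let $\mathcal P_\Omega$ consist of the members of $\mathcal P$ with the same $\rho$. If $J\not\subset S(\Omega)$, then $R_n(\mathcal P_\Omega)\ge(\log n)^{-C}$ for large $n$, even if $f_2,\dots,f_d$ are required to be constant.*

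The theorem separates polynomial from logarithmic rates exactly. We do not claim that its exponents are optimal.

## 4. Examples

The table gives the minimax rate for $f_1$ when $s=2$ and $\kappa=0$. Laplace errors have order $2$. The design class is $\mathcal P$ in the first four rows and $\mathcal P_m$ in the last.

| Measurement errors | Univariate deconvolution | Curved support |
|---|---|---|
| $U_1$ Laplace, other covariates exact | $n^{-2/9}$ | $n^{-2/7}$ |
| $U_1,U_2$ Laplace, others exact, $d\ge3$ | $n^{-2/9}$ | $n^{-1/4}$ |
| $U_1$ Laplace, $\beta_2=0.4$, $d=2$ | $n^{-2/9}$ | $n^{-10/39}$ |
| All Laplace | $n^{-2/9}$ | $n^{-2/9}$ |
| $U_1$ normal, others exact | logarithmic | $n^{-2/7}$ |

For Theorem 3.3, let $d\ge3$ and $\Omega=\{\mathbf x^\top\Sigma^{-1}\mathbf x<1\}$. The shadow boundary is given by $x_1=\Sigma_{1w}\Sigma_{ww}^{-1}\mathbf w$ and $\mathbf w^\top\Sigma_{ww}^{-1}\mathbf w=1$. Hence
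$$S(\Omega)=[-R\,\Sigma_{11}^{1/2},\ R\,\Sigma_{11}^{1/2}],$$
where $R$ is the multiple correlation, under $\Sigma$, of the first coordinate with the others. With a normal error and a nonparametric design density, polynomial rates are therefore attainable on the central fraction $R$ of the range of $X_1$, and not beyond it.

## 5. Proofs of theorems

We begin with some facts about slices. Split $\mathbf x=(\mathbf v,\mathbf w)$ with $\mathbf v\in\mathbb R^k$, $1\le k<d$, and let $\Omega_W$ be the projection of $\Omega$ onto $\mathbf w$. For $\mathbf w\in\bar\Omega_W$ put $r(\mathbf w)^2=\max_{\mathbf v}\rho$, attained at $\mathbf v^*(\mathbf w)$.

By (K1), $\mathbf v^*$ and $r^2$ are Lipschitz. The function $r^2$ is concave and vanishes on $\partial\Omega_W$, so
$$r(\mathbf w)^2\asymp\operatorname{dist}(\mathbf w,\partial\Omega_W).\tag{5.1}$$
The rescaled function $\mathbf y\mapsto r^{-2}\rho(\mathbf v^*+r\mathbf y,\mathbf w)$ has maximum one, and it is smooth and strongly concave uniformly in $\mathbf w$. So the slice over $\mathbf w$ lies between the balls of radii $cr$ and $Cr$ about $\mathbf v^*$, and the marginal density satisfies $p_W\asymp r^{k+2\kappa}$.

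**Lemma 5.1.** *Fix $0<\eta<1$ and let $\alpha$ be large, depending also on $\eta$. If $p,p'\in\mathcal P$ and $\epsilon=\|p-p'\|_{H^{-B}}$, then $|\rho|\,|p-p'|\le C\epsilon^{1-\eta}$.*

**Proof.** We may assume that $\epsilon>0$ is small. Put $\lambda=\epsilon^\nu$ with $\nu=\eta/\{2(2B+d+\kappa)\}$, and take an integer $N\ge1/\nu$.

Let $\mathbf x$ be at distance at least $\lambda$ from both boundaries. Within $\lambda/2$ of $\mathbf x$, the $N$th derivatives of $p$ and $p'$ are $O(\lambda^{-N})$. Convolution with a kernel of order $N$ and bandwidth $\lambda^2$ gives
$$|p(\mathbf x)-p'(\mathbf x)|\le C\epsilon\lambda^{-2B-d}+C\lambda^N\le C\epsilon\lambda^{-2B-d}.\tag{5.2}$$

The bodies are within Hausdorff distance $C\lambda$. Otherwise, by convexity, one of them would contain a ball of radius $\lambda$ disjoint from the other. At its center $|p-p'|\ge c\lambda^\kappa$, contradicting (5.2). In particular, they contain a common ball of radius $c$, with center $\mathbf x_0$.

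For $\mathbf x\in\Omega\cup\Omega'$ and a large constant $C_1$, the points $\mathbf x_i=\mathbf x+iC_1\lambda(\mathbf x_0-\mathbf x)$, $1\le i\le N$, lie in both bodies at distance at least $\lambda$ from their boundaries. Taking an $N$th finite difference shows that, for smooth $G$,
$$|G(\mathbf x)|\le C\max_i|G(\mathbf x_i)|+C\lambda^N.\tag{5.3}$$
Put $\delta=\epsilon\lambda^{-2B-d-\kappa}=\epsilon^{1-\eta/2}$.

Suppose $\kappa>0$. Write $p=F_+^\kappa$ with $F=\pi^{1/\kappa}\rho$, and likewise for $p'$. Both densities exceed $c\lambda^\kappa$ at $\mathbf x_i$, so (5.2) gives $|F-F'|(\mathbf x_i)\le C\delta$. By (5.3), $|F-F'|\le C_2\delta$ on $\Omega\cup\Omega'$. It follows that $|F|\,|p-p'|\le C\delta$. This is clear where $|F|\le2C_2\delta$, and follows from the mean value theorem elsewhere.

Suppose $\kappa=0$. Then (5.2) and (5.3) give $|\pi-\pi'|\le C\delta$ on $\Omega\cup\Omega'$, whence $\|\mathbb I_\Omega-\mathbb I_{\Omega'}\|_{H^{-B}}\le C\delta$. Let $R,R'$ be the radial functions of the two bodies about $\mathbf x_0$. Testing against functions of the direction alone, cut off near $\mathbf x_0$ and outside $\mathbb B_1$, shows that $R^d-R'^d$ has $H^{-B}$ norm at most $C\delta$ on the sphere. This difference is smooth, so interpolation gives $\|R-R'\|_\infty\le C\epsilon^{1-\eta}$. Thus $|\rho|\le C\epsilon^{1-\eta}$ on the symmetric difference of the bodies, while $|p-p'|\le C\delta$ elsewhere. □

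**Lemma 5.2.** *Let $u=A\rho_+^\kappa$ on $\mathbb R^k$, where $A$ and $\rho$ are smooth, $\nabla^2\rho\le-cI$ and $\max\rho\asymp1$. Then*
$$|\phi_u(\xi)|\le C(1+|\xi|)^{-(k+1)/2-\kappa}.$$
*In directions bounded away from the normal lines at the boundary points in $\operatorname{supp}A$, the decay is of any prescribed polynomial order.*

**Proof.** This is the standard stationary phase estimate. Use a partition of unity. The interior pieces are smooth. After a rotation, a boundary piece has Fourier transform
$$\int e^{i(\xi'\cdot\mathbf y+\xi_kg(\mathbf y))}\int_0^\infty e^{i\xi_kt}t^\kappa A_1(\mathbf y,t)\,dt\,d\mathbf y,$$
where $A_1$ is smooth with compact support and $\nabla^2g$ is definite. The inner integral and its $\mathbf y$-derivatives are $O((1+|\xi_k|)^{-1-\kappa})$.

Away from the normal lines, the outer phase has gradient at least $c|\xi|$, and we integrate by parts. Near them, $|\xi_k|\ge c|\xi|$. The remaining factor comes from the fact that a smooth measure on a hypersurface of nonvanishing curvature has Fourier transform $O(|\xi|^{-(k-1)/2})$ [15, Chapter VIII, §3]. □

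### 5.1. Proof of Theorem 3.1(i)

Condition on the first half of the sample, and put $\Psi_t=\mathcal R_{\hat p}\varphi_t$. By (2.2), (2.4) and (K3),
$$\operatorname{Var}\hat f_1(t)\le Cn^{-1}\|\varphi_t\|_{H^\tau}^2\le Cn^{-1}h^{-2\tau-1}.$$
By (2.3), applied to $\hat p$,
$$\mathbb E\hat f_1(t)=\int\varphi_tf_1+\Delta(t),\qquad\Delta(t)=\int\Psi_tf\,(p-\hat p).$$
The first term equals $f_1(t)+O(h^s)$.

We bound $\Delta$ by duality. Let $\|g\|_{L_2(J)}=1$, and let $\bar g$ be the mean of $g$ on $J$. Then $\int_Jg(t)\varphi_t\,dt=K_h*\{(g-\bar g)\mathbb I_J\}$ has $H^\tau$ norm at most $Ch^{-\tau}$. Put $\epsilon=\|\hat p-p\|_{H^{-B}}$. The densities are bounded, so Lemma 5.1 implies
$$|p-\hat p|\le C\epsilon^{(1-\eta)^2}|\hat\rho|^{\eta-1}.$$
The second bound in (2.4) now gives $\|\Delta\|_{L_2(J)}\le Ch^{-\tau}\epsilon^{(1-\eta)^2}$.

Take $2\eta=1/(2s+2\tau+1)$. By (2.6) and Jensen's inequality,
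$$\mathbb E\|\Delta\|_{L_2(J)}^2\le Ch^{-2\tau}n^{-1+2\eta}=Cn^{-1}h^{-2\tau-1}.$$
The risk is thus at most $C(h^{2s}+n^{-1}h^{-2\tau-1})$. □

### 5.2. Proof of Theorem 3.1(ii)

Let $\chi$ be a cutoff equal to one on $J$ and supported in the open range of $X_1$. The main step is the bound
$$I(T):=\mathbb E\big|\mathbb E\{e^{iTX_1}\chi(X_1)\mid\mathbf Z\}\big|^2\le C(1+|T|)^{-2\tau}.\tag{5.4}$$
It is trivial if $\beta_1=0$ or $|T|\le1$. By symmetry we may assume $\beta_1>0$ and $T>1$.

Let $\mathbf v$ collect the $k$ contaminated coordinates and $\mathbf w$ the exact ones. For a contaminated coordinate put $\bar q_l(z)=\inf_{|x|\le1}q_l(z-x)$. Let $\chi_1$ be a cutoff equal to one on $[-1,1]$ and supported in $[-2,2]$. Then
$$\int|q_l*(\chi_1u)|^2/\bar q_l\le C\|u\|_{H^{-\beta_l}}^2.\tag{5.5}$$
On $|z|\le4$ this follows from $\bar q_l\ge c$, (D1) and Plancherel's identity. On $|z|>4$, (D2) gives $\bar q_l\asymp q_l$ and $|q_l*(\chi_1u)|\le Cq_l\|u\|_{H^{-\beta_l}}$.

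The density of $\mathbf Z$ is at least $p_W\prod\bar q_l$. Taking the tensor product of the operators in (5.5), we obtain
$$I(T)\le C\int\frac1{p_W(\mathbf w)}\int_{\mathbb R^k}|\phi_{\chi p(\cdot,\mathbf w)}(\mathbf t+T\mathbf e_1)|^2\prod_l(1+|t_l|)^{-2\beta_l}\,d\mathbf t\,d\mathbf w.\tag{5.6}$$
If $k=d$, the outer integral is absent and $p_W=1$. By Plancherel's identity, the region $|t_1|\ge T/2$ contributes at most
$$CT^{-2\beta_1}\int p^2/p_W\le CT^{-2\beta_1}.$$

On the region $|t_1|<T/2$, put $\xi=\mathbf t+T\mathbf e_1$, and split into dyadic shells $|\xi|\asymp R$ with $R\ge T/2$. Write $A(T)=\int_{|t|<T}(1+|t|)^{-2\beta_1}dt$. For $l\ge2$, since $\beta_l\ne1/2$,
$$\int_{|t|\le CR}(1+|t|)^{-2\beta_l}dt\le CR^{1-2\min(\beta_l,1/2)}.\tag{5.7}$$

*The case $k<d$.* Here $\beta_d=0$. Lemma 5.2, applied to the rescaled slice, gives
$$\frac{|\phi_{\chi p(\cdot,\mathbf w)}(\xi)|^2}{p_W(\mathbf w)}\le Cr^{k+2\kappa}(r|\xi|)^{-k-1-2\kappa}=\frac C{r(\mathbf w)}\,|\xi|^{-k-1-2\kappa}.$$
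By (5.1), $1/r$ is integrable on $\Omega_W$. By (5.7), the shell contributes at most
$$CA(T)\,R^{-k-1-2\kappa}R^{k-1-2\sum_{l\ge2}\min(\beta_l,1/2)}=CA(T)R^{-2\gamma}.$$

*The case $k=d$.* The cutoff $\chi$ removes the two boundary points with normal $\pm\mathbf e_1$. By Lemma 5.2, a narrow cone about the first axis therefore contributes $O(T^{-2\gamma})$. Outside that cone, $|t_j|\ge cR$ for some $j\ge2$. The corresponding part of the shell contributes at most
$$CA(T)\,R^{-d-1-2\kappa}R^{1-2\beta_j}\prod_{l\ne1,j}R^{1-2\min(\beta_l,1/2)}\le CA(T)R^{-2\gamma},$$
because $\beta_j-\min(\beta_j,1/2)$ is smallest for $j=d$.

In both cases the shells sum to at most $CA(T)T^{-2\gamma}$. If $\beta_1>1/2$, then $A(T)$ is bounded. Otherwise $A(T)T^{-2\gamma}\le2T^{-1}\le2T^{-2\beta_1}$. This proves (5.4).

Now take $0\ne g\in C_c^\infty(0,1)$ with vanishing moments of orders $0,\dots,\lceil\tau\rceil$, and put $g_t=g((\cdot-t)/h)$. Plancherel's identity in $t$ and (5.4) give
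$$\int\mathbb E\big[\mathbb E\{(\chi g_t)(X_1)\mid\mathbf Z\}^2\big]dt=\frac{h^2}{2\pi}\int|\phi_g(hT)|^2I(T)\,dT\le Ch^{2\tau+1}.$$
Average over the shifts of a grid of mesh $h$, and then discard the worse half of the grid points. This yields at least $c/h$ points $t_i$ for which the $g_{t_i}$ have disjoint supports in $J$ and
$$\mathbb E\big[\mathbb E\{g_{t_i}(X_1)\mid\mathbf Z\}^2\big]\le Ch^{2\tau+1}.$$

Let $f_1=c_0h^s\sum_i\omega_ig_{t_i}$ with $\omega_i\in\{0,1\}$, and let the other components vanish. Let $Y\in\{-1,1\}$ have conditional mean $f_1(X_1)$ given $(\mathbf X,\mathbf U)$. For small $c_0$, (K3) holds and $|f_1|\le1/2$.

The law of $\mathbf Z$ does not depend on $\omega$, and given $\mathbf Z$ the response has mean $\mathbb E\{f_1(X_1)\mid\mathbf Z\}$. So two hypotheses that differ in one $\omega_i$ have Kullback–Leibler divergence at most $Cc_0^2nh^{2s+2\tau+1}$. This is bounded for $h=n^{-1/(2s+2\tau+1)}$. Their squared $L_2$ distance is $ch^{2s+1}$. Assouad's lemma [17, Theorem 2.12] gives $R_n(\{p\})^2\ge ch^{2s}$. □

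### 5.3. Proof of Theorem 3.2

Consider the map that sends $(Q,a,b)$, with $\deg Q\le m$ and $a<b$, to the moments of orders $0,\dots,m+2$ of $e^Q\mathbb I_{[a,b]}$. It is injective. Indeed, a nonzero difference of two such functions changes sign at most $m+2$ times, so it cannot be orthogonal to all polynomials of degree at most $m+2$.

Its differential is injective too. A direction $(\dot Q,\dot a,\dot b)$ produces the measure
$$\dot Qe^Q\mathbb I_{[a,b]}\,dx+\dot b\,e^{Q(b)}\delta_b-\dot a\,e^{Q(a)}\delta_a.$$
If its moments vanish, testing against $(x-a)(b-x)\dot Q$ gives $\dot Q=0$, and then $\dot a=\dot b=0$. The inverse map is therefore Lipschitz on the image of any compact parameter set.

Let $\hat m_r$ be the moments of $\hat p$, and put $\epsilon=\sum_r\|\hat m_r-m_r\|_{H^{-d}}$. The moment assumption gives $\mathbb E\epsilon^2\le C/n$. Let $D$ be the set of $\mathbf w$ at which the slice of $\hat\Omega$ has length at least the constant $c$ of Proposition 2.2.

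The function $m_0$ determines $\Omega_W$, and $\mathcal P_m$ is compact. So, when $\epsilon$ is below a fixed constant, a neighborhood of $D$ of fixed size lies well inside both projections. There both slices have lengths bounded below, by (5.1), and $\hat m_r-m_r$ is smooth. Interpolation gives $\sup_D|\hat m_r-m_r|\le C\epsilon^{1-\eta}$. The Lipschitz property of the inverse map then gives
$$\sup_{\mathbf w\in D}\int|p-\hat p|\,dx_1\le C\epsilon^{1-\eta}.$$
For larger $\epsilon$ this bound is trivial.

By Proposition 2.2, it follows that
$$\Big|\int(\mathcal R_{\hat p}\varphi)f(p-\hat p)\Big|\le C\epsilon^{1-\eta}\|\varphi\|_{H^1},\qquad\mathbb E\{Y(\mathcal R_{\hat p}\varphi)^\star(\mathbf Z)\}^2\le C\|\varphi\|_{H^1}^2 .$$
The argument of Section 5.1 now applies with $\tau=1$.

For a normal error of variance $v$, (5.5) holds with $\beta_1=2$, because
$$|q_1*(\chi_1u)(z)|\le C\|u\|_{H^{-2}}\,e^{-z^2/(2v)+C|z|},\qquad\bar q_1(z)\ge c\,e^{-z^2/(2v)-C|z|}.$$
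Section 5.2 uses the error law only through (5.5). It therefore gives the lower bound with $\tau=\min(2,1)=1$. □

### 5.4. Proof of Theorem 3.3

*Part (i).* Put $\ell=n^{-1/(6d+8)}$ and $s'=\min(s,2)$, and assume that $n$ is large. Partition the $\mathbf w$-space into cubes $Q$ of side $\ell^3$. Retain the cubes that contain at least $n\ell^{3d}$ observations.

In a retained cube, let $\hat\mu_Q$ be the sample mean of $Z_1$, and let $\hat C_Q$ be its sample covariance with $Y$. Let $\hat V_Q$ be the sample variance of $Z_1$ minus the smallest such variance among the retained cubes. For $t\in J$, select the retained cube that minimizes $(\hat\mu_Q-t)^2+\hat V_Q$ subject to $\hat V_Q\ge\ell^2$. Estimate $f_1'(t)$ by $\hat C_Q/\hat V_Q$ truncated to $[-L,L]$, or by zero if no cube qualifies. Let $\hat f_1$ be the primitive of this estimate with mean zero on $J$.

Let $\mu_Q$ and $V_Q$ be the mean and variance of $X_1$ given $\mathbf W\in Q$. Put $r_Q=\sup_Qr$, with $r=0$ outside $\Omega_W$. The facts about slices show that the conditional support of $X_1$ has diameter at most $C(r_Q+\ell^3)$. They also show that, for a large constant $C_0$,
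$$r_Q^2\ge C_0\ell^3\quad\Longrightarrow\quad V_Q\asymp r_Q^2\ \text{ and }\ P(\mathbf W\in Q)\ge c\ell^{3d-3/2}.\tag{5.8}$$

Consider the sample averages of $\mathbb I(\mathbf W\in Q)$ times $1,Z_1,Z_1^2,Y$ and $YZ_1$. Their variances, summed over $Q$, are at most $C/n$. So, with probability at least $1-C\ell^2$, all these averages are within $\ell^{3d+3}$ of their means. We work on this event. The cubes in (5.8) are then retained, and in every retained cube the conditional sample moments have error $O(\ell^3)$.

Some cube has $C_0\ell^3\le r_Q^2\le C\ell^3$. The smallest sample variance is therefore $\operatorname{Var}U_1+O(\ell^3)$, and $\hat V_Q=V_Q+O(\ell^3)$ for all retained cubes.

Since $t\in S(\Omega)$, we have $t=v^*(\mathbf w^*)$ for some $\mathbf w^*\in\partial\Omega_W$. Move from $\mathbf w^*$ toward the maximizer of $r$ until $r$ is a large constant multiple of $\ell$. By concavity of $r^2$, the distance moved is $O(\ell^2)$. The cube reached is retained, and it has $2\ell^2\le V_Q\le C\ell^2$ and $|\mu_Q-t|\le C\ell$.

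The selected cube consequently has $V_Q\asymp\ell^2$ and $|\mu_Q-t|\le C\ell$. By (5.8) it has $r_Q\le C\ell$, so $|X_1-t|\le C\ell$ whenever $\mathbf W$ lies in it. Taylor's formula and the Lipschitz condition give
$$\operatorname{Cov}(Y,Z_1\mid\mathbf W\in Q)=\operatorname{Cov}(f(\mathbf X),X_1\mid\mathbf W\in Q)=f_1'(t)V_Q+O(\ell^{s'+1}).$$
Hence $\hat C_Q/\hat V_Q=f_1'(t)+O(\ell^{s'-1})$, uniformly on $J$. The complementary event contributes $O(\ell^2)$ to the squared risk. This proves (i).

*Part (ii).* Take $0\ne g\in C_c^\infty$ supported in the interior of $J$ and away from $S(\Omega)$. The slices over $\partial\Omega_W$ are single points of $S(\Omega)$. So the set $D$ of those $\mathbf w$ whose slice meets $\operatorname{supp}g$ is a compact subset of $\Omega_W$.

Put $N=\lceil\log n\rceil$ and $T=N^5$. We seek $\psi$ such that, on every slice and for every polynomial $P$ of degree at most $N$,
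$$\int_a^b\psi P\,dx_1=0,\qquad\int_a^b\psi\cos(Tx_1)P\,dx_1=\int_a^bg\pi P\,dx_1.\tag{5.9}$$
For $\mathbf w$ in a fixed compact neighborhood of $D$ in $\Omega_W$, let $P_0,\dots,P_N$ be the orthonormal Legendre polynomials of the slice. Integration by parts and Markov's inequality for polynomials bound $\int P_iP_j\cos(Tx_1)$ and $\int P_iP_j\cos(2Tx_1)$ by $CN^3/T$. The Gram matrix of the functions $P_i$ and $P_i\cos(Tx_1)$ is therefore within $CN^4/T=o(1)$ of $\operatorname{diag}(I,I/2)$.

So (5.9) has a unique solution $\psi$ in their span. It vanishes for $\mathbf w\notin D$, and we extend it by zero to the other slices. The derivatives of any fixed order of the basis functions, the Gram matrix and the right-hand sides are bounded by powers of $N$. Hence $\|\psi\|_{C^\alpha(\bar\Omega)}\le N^{C_1}$, and $\psi$ has an extension to $\mathbb B_2$ with a bound of the same form.

Put $\delta=N^{-C_2}$ with $C_2$ large, and $\lambda=c_0T^{-s}$ with $c_0$ small. Consider the two models
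$$\big(\lambda\cos(Tx_1)+\lambda\delta g(x_1),\ p\big)\qquad\text{and}\qquad\big(\lambda\cos(Tx_1),\ p+\delta\psi\mathbb I_\Omega\big),$$
denoted by $(f,p)$ and $(\tilde f,\tilde p)$, each with a response in $\{-1,1\}$. In both, center the first component on $J$ and move the constant to $f_2$. For large $n$, both satisfy (K3) and have designs in $\mathcal P_\Omega$. Their first components are at $L_2(J)$ distance $c\lambda\delta\ge(\log n)^{-C}$.

By (5.9), on each slice both $p-\tilde p$ and $fp-\tilde f\tilde p$ have vanishing moments of orders $0,\dots,N$. Let $u$ be either of these bounded functions on $[-1,1]$, and let $v=\operatorname{Var}U_1$. The Hermite expansion of the normal density gives
$$\|u*q_1\|_1^2\le\int\frac{(u*q_1)^2}{q_1}=\sum_{j>N}\frac{(\int x^ju)^2}{v^j\,j!}\le\frac{C^N}{N!}=o(n^{-2}).$$
One observation has density $\frac12(p+yfp)*q_1$, the convolution acting on $x_1$. The two laws of the whole sample are therefore at total variation distance $o(1)$. Le Cam's two-point argument [17, Theorem 2.2] completes the proof. □

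## 6. Concluding remarks

The analysis in [8] follows the way measurement error in one covariate spreads to the other components. On a curved support, accuracy spreads as well: a well measured covariate limits the ill-posedness of a badly measured one. Dependence is essential for this. With independent covariates and $f_2=\dots=f_d=0$, the other coordinates carry no information about $(Z_1,Y)$.

Our design assumptions are not comparable with those of [8], where the support is a known cube and the density has one derivative. We allow an unknown support, but Theorems 3.1 and 3.2 require many derivatives, and we have not tried to minimize their number. The estimators in those theorems use $s$, $\kappa$ and the constants of the class. Their minimum distance step establishes attainability and is not proposed as a practical algorithm.

Several questions remain open. They include the logarithmic factors when some $\beta_l=1/2$, the rates at the exceptional point and at the ends of the range, and the sharp exponent in Theorem 3.3(i). It would also be useful to find the counterpart of (2.1) for polytopes, such as the simplex of compositional data.
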